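# CLOSING THE DUALITY GAP IN BOX CONSTRAINED QUADRATIC PROGRAMS WITH FEW NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the duality gap between a box constrained nonconvex quadratic program and its standard semidefinite programming (SDP) relaxation can be removed in polynomial time. If the number $k$ of negative eigenvalues of the objective is fixed, all but an $\epsilon$ fraction can be removed. For rational data, a deterministic algorithm returns a feasible point and a lower bound that differ by at most $\epsilon$ times the gap, in time $O(1/\epsilon)^{k/2}$ times a polynomial in the input length. Earlier approximation schemes for this class measure the error against the range of the objective, which can be arbitrarily larger than the gap. The algorithm rests on a dimension-free covering theorem: after scaling by the square roots of the dual multipliers, the feasible points with value within $\gamma$ of the dual bound lie in $4^k$ balls of radius $6\sqrt\gamma$. The result extends to linear equality constraints under a Slater condition. In contrast, once the relaxation is strengthened by reformulation-linearization (RLT) inequalities, removing any positive fraction of its gap is NP-hard already for $k=1$.

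**Key words.** box constrained quadratic program, semidefinite relaxation, duality gap, negative eigenvalues, approximation scheme, column subset selection

**AMS subject classifications.** 90C20, 90C22, 90C26, 90C60

## 1. Introduction.

The subject of this paper is the nonconvex quadratic program

$$
(P)\qquad \min\{f(x):=x^TQx+2c^Tx \mid x\in X:=[-1,1]^n\},
$$

where the symmetric matrix $Q$ has $k\ge1$ negative eigenvalues. We also treat the problem $(P_e)$ obtained by adding constraints $Ax=b$. Quadratic programming is NP-hard already for $k=1$ [18]; Chen and Xia [5] give a direct proof for the box.

For $\lambda\ge0$, put $Q_\lambda=Q+\operatorname{diag}(\lambda)$ and

$$
L(x,\lambda)=x^TQ_\lambda x+2c^Tx-e^T\lambda,\qquad d(\lambda)=\inf_{x\in\mathbb R^n}L(x,\lambda).
$$

The Lagrangian dual $(D)$ maximizes $d(\lambda)$ over $\lambda\ge0$. It has the same value as Shor's SDP relaxation

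$$
(D_s)\qquad \max\left\{-\tau-e^T\lambda \;\middle|\; \begin{pmatrix}Q_\lambda&c\\c^T&\tau\end{pmatrix}\succeq0,\ \lambda\ge0\right\}.
$$

We write $v(\cdot)$ for optimal values and $\Delta=v(P)-v(D)$ for the duality gap.

Reductions of the gap were first obtained for binary problems [3, 15, 19, 24]. For $(P)$, Xia, Sun, Li, and Zheng [22] proved that $\Delta\ge\xi_{r+1}\delta^2(\theta^*)$. Here $r$ is the nullity of $Q^*=Q_{\lambda^*}$ at the dual optimum $\lambda^*$, $\xi_{r+1}$ is the least positive eigenvalue of $Q^*$, and $\delta(\theta^*)$ measures the violation of the saddle point conditions. Their estimate is computable in polynomial time for fixed $r$. They also showed that $r\le n-p$ whenever $Q$ has a positive definite principal submatrix of order $p$ [22, Proposition 5.2]. However, the estimate may be an arbitrarily small fraction of $\Delta$, even when $r=k=1$ (Example 5.1).

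The same hypothesis on $Q$ also gives $k\le n-p$. This suggests the following question: *if $k$ is fixed, can essentially the whole gap be removed in polynomial time?* Since $r\le k+\dim\ker Q$, fixing $k$ is more restrictive than fixing $r$ for nonsingular $Q$, but $k$ can be read off from the data.

The known algorithms for fixed $k$ do not answer this question. Vavasis [21] finds a point whose error is at most $\epsilon(\max_Xf-v(P))$ in time polynomial in $1/\epsilon$. Del Pia [6] recently obtained this guarantee in the Turing model, and for a fixed number of integer variables. The method of Luo et al. [14] has an absolute error, with a complexity that depends on the width of the feasible set. The gap never exceeds a constant multiple of the range $\max_Xf-v(P)$ [17, 23], but it can be exponentially smaller, or zero. Thus these guarantees may be weaker than the SDP bound itself.

We answer the question affirmatively. For rational data and $\epsilon\in(0,1]$, Theorem 4.1 computes $x\in X$ and a number $\nu$ with

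$$
\nu\le v(P)\le f(x),\qquad f(x)-\nu\le\epsilon\,\big(v(P)-v(D)\big) \tag{1.1}
$$

in time $O(1/\epsilon)^{k/2}$ times a polynomial in the input length. No assumption is made on conditioning or on the size of the gap. To our knowledge, this is the first fully polynomial scheme for this class whose error is relative to the duality gap. Theorem 5.1 shows that the choice of relaxation matters: unless P = NP, no such guarantee holds for the SDP-RLT relaxation, even for $k=1$.

The algorithm subdivides $k$ directions of nonconvexity, as in [21]. Two familiar ideas are also used: choosing a convexification from SDP multipliers [4], and counting subproblems through coverings of near-optimal sets [7, 16]. The new ingredient is Theorem 3.1, which bounds such a covering in terms of $k$ alone, at every scale. Its proof uses the column selection theorem of Guruswami and Sinop [11], a tool they introduced for rounding Lasserre relaxations [10]. As a by-product, we obtain their spectral approximation ratio for unconstrained binary least squares with polynomial instead of exponential dependence on $1/\epsilon$.

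Section 2 constructs the convexification, and section 3 proves the covering theorem. The algorithm is analyzed in section 4. Section 5 contains applications and the hardness result. Equality constraints are treated in section 6, and section 7 concludes.

Throughout, $e$ is the all-ones vector, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Balls are closed and Euclidean. The encoding length of the input, including $\epsilon$, is denoted by $\ell$, and $\operatorname{poly}(\ell)$ is a polynomial independent of $k$. Convex quadratic programs are solved exactly in polynomial time [13].

## 2. Dual multipliers and convexification.

In this section, we use a dual solution to select $k$ directions that carry all the nonconvexity of $f$. We then show how to compute them in rational arithmetic.

### 2.1. Convexifiers.

Let $\lambda\ge0$ satisfy $d(\lambda)>-\infty$. Then $Q_\lambda\succeq0$, and $L(\cdot,\lambda)$ has a minimizer $x^0$. Expanding around $x^0$ gives

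$$
f(x)=d(\lambda)+(x-x^0)^TQ_\lambda(x-x^0)+\sum_{i=1}^n\lambda_i(1-x_i^2). \tag{2.1}
$$

The last two terms are nonnegative on $X$. We write $R=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n})$.

DEFINITION 2.1. *A $k\times n$ matrix $T$ is a $\lambda$-convexifier of $Q$ if $Q+T^TT\succeq0$ and $T=WR$ for some $W$ with $\|W\|\le1$.*

LEMMA 2.1. *If $\lambda\ge0$ and $Q_\lambda\succeq0$, then $Q$ has a $\lambda$-convexifier.*

*Proof.* Suppose first that $\lambda>0$. The matrix $H=R^{-1}QR^{-1}$ has $k$ negative eigenvalues and satisfies $H\succeq-I$. Let the rows of $W$ be orthonormal eigenvectors for these eigenvalues. Then $H+W^TW\succeq0$, so $T=WR$ is a $\lambda$-convexifier. In general, apply this to $\lambda+\alpha e$ and take a limit point of the matrices $W$ as $\alpha\downarrow0$. ∎

### 2.2. Rational computation.

We use the following result of Del Pia [6, Theorem 2]. Given a rational symmetric $H$ and a rational tolerance in $(0,1]$, one can compute in polynomial time a rational orthogonal matrix $O$ such that the off-diagonal part of $O^THO$ has Frobenius norm at most that tolerance.

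LEMMA 2.2. *Given rational $Q$, $c$, and $\eta\in(0,1]$, one can compute in polynomial time rational $\lambda>0$, $\zeta>0$, and $T$ such that $R$ is rational and*

(i) $d(\lambda)\ge v(D)-\eta$;

(ii) $\zeta\,e^T\lambda\le\eta$;

(iii) *$T$ is a $\lambda$-convexifier of $Q+\zeta R^2$.*

*Proof.* Let $\Gamma=1+\sum_{i,j}|Q_{ij}|+2\sum_i|c_i|$. By diagonal dominance, the feasible set of $(D_s)$ contains the unit ball centered at $(\lambda,\tau)=(\Gamma e,\Gamma)$. Hence every optimal solution satisfies $\tau\ge0$ and $\tau+e^T\lambda\le(n+1)\Gamma$. With these inner and outer bounds, the ellipsoid method [9] finds a rational $\lambda'\ge0$ with $d(\lambda')\ge v(D)-\eta/2$.

Choose each $\lambda_i$ to be the square of a rational number, with $\lambda_i'<\lambda_i\le\lambda_i'+\eta/(2n)$. Since $L(x,\lambda)\ge L(x,\lambda')-e^T(\lambda-\lambda')$, we obtain (i). The choice $\zeta=\eta/(1+e^T\lambda)$ gives (ii).

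Let $H=R^{-1}QR^{-1}\succeq-I$. Compute a rational orthogonal $O$ with

$$
O^THO=\operatorname{diag}(g_1,\dots,g_n)+E,\qquad g_1\le\dots\le g_n,\qquad \|E\|\le\zeta/2.
$$

By Weyl's inequality, $g_i\ge-1-\zeta/2$ for all $i$, and $g_i\ge-\zeta/2$ for $i>k$. Let $W^T$ consist of the first $k$ columns of $O$. Then $\|W\|=1$ and $H+W^TW\succeq-\zeta I$. Multiplying by $R$ on both sides shows that $T=WR$ satisfies (iii). ∎

## 3. Covering of near-optimal solutions.

In this section, we show that the sets

$$
X_\gamma=\{x\in X\mid f(x)\le d(\lambda)+\gamma\},\qquad \gamma>0,
$$

consist of few small clusters when distances are weighted by $\lambda$.

We need the following theorem [11, Theorem 1.1]. For every real matrix $B$ and integers $m\ge k\ge1$, there is a set of at most $m$ columns of $B$ such that the orthogonal projection $\hat B$ of $B$ onto their span satisfies

$$
\|B-\hat B\|_F^2\le\frac{m+1}{m+1-k}\ \min_{\operatorname{rank}B'\le k}\|B-B'\|_F^2. \tag{3.1}
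$$

LEMMA 3.1. *Let $\mathcal A\subseteq\mathbb R^n$ be an affine subspace of dimension at most $k$, let $\mathcal V=\prod_{i=1}^n\{-a_i,a_i\}$ with $a\in\mathbb R^n$, and let $\rho>0$. Then*

$$
Z=\{z\in\mathcal A\mid\operatorname{dist}(z,\mathcal V)\le\rho\}
$$

*can be covered by at most $4^k$ balls of radius $5\rho$.*

*Proof.* Let $z^1,\dots,z^N\in Z$ have mutual distances greater than $5\rho$. It suffices to prove $N\le4^k$, because the balls centered at a maximal such family cover $Z$.

Choose $s^j\in\mathcal V$ with $\|s^j-z^j\|\le\rho$. The points $s^j$ have mutual distances greater than $3\rho$. Let $B$ be the $N\times n$ matrix with rows $(s^j-z^1)^T$. The matrix with rows $(z^j-z^1)^T$ has rank at most $k$ and is within squared Frobenius distance $N\rho^2$ of $B$. By (3.1) with $m=2k-1$, there are a set $K$ of at most $2k-1$ columns and a matrix $Y$ such that

$$
\|B-B_KY\|_F^2\le2N\rho^2. \tag{3.2}
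$$

Row $j$ of $B_KY$ depends only on the coordinates $s^j_i$, $i\in K$. These coordinates divide the indices $j$ into $p\le2^{2k-1}$ nonempty classes. For a class $\mathcal C$ and any $w\in\mathbb R^n$,

$$
\sum_{j\in\mathcal C}\|s^j-w\|^2\ \ge\ \frac1{|\mathcal C|}\sum_{\substack{j,j'\in\mathcal C\\ j<j'}}\|s^j-s^{j'}\|^2\ \ge\ \frac92(|\mathcal C|-1)\rho^2.
$$

Summing over the classes and using (3.2) gives $\frac92(N-p)\le2N$. Therefore $N\le\frac95p<4^k$. ∎

We can now state the main result of this section.

THEOREM 3.1. *Let $\lambda\ge0$ satisfy $d(\lambda)>-\infty$, and let $T$ be a $\lambda$-convexifier of $Q$ with $k$ rows. For every $\gamma>0$, each of the sets $RX_\gamma\subseteq\mathbb R^n$ and $TX_\gamma\subseteq\mathbb R^k$ can be covered by at most $4^k$ balls of radius $6\sqrt\gamma$.*

*Proof.* Write $T=WR$, and let $\Pi$ be the orthogonal projector onto the row space $\mathcal E$ of $W$. Since $\|W\|\le1$, we have $W^TW\preceq\Pi$. Hence, for every $w$,

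$$
w^TQ_\lambda w=w^TQw+\|Rw\|^2\ge\|Rw\|^2-\|WRw\|^2\ge\|(I-\Pi)Rw\|^2. \tag{3.3}
$$

Let $\mathcal A=Rx^0+\mathcal E$ and $\mathcal V=\prod_i\{-\sqrt{\lambda_i},\sqrt{\lambda_i}\}$. For $x\in X_\gamma$, put $y=Rx$, and let $z$ be the projection of $y$ onto $\mathcal A$. Then $y-z=(I-\Pi)R(x-x^0)$, so (2.1) and (3.3) yield

$$
\gamma\ \ge\ \|y-z\|^2+\sum_i(\lambda_i-y_i^2). \tag{3.4}
$$

Since $|y_i|\le\sqrt{\lambda_i}$, it follows that $\|y-z\|\le\sqrt\gamma$. The terms $y_i^2$ cancel in (3.4), so we also have

$$
\gamma\ \ge\ \sum_i(\lambda_i+z_i^2-2y_iz_i)\ \ge\ \sum_i\big(\sqrt{\lambda_i}-|z_i|\big)^2=\operatorname{dist}(z,\mathcal V)^2.
$$

By Lemma 3.1 with $\rho=\sqrt\gamma$, all these points $z$ lie in at most $4^k$ balls of radius $5\sqrt\gamma$. The concentric balls of radius $6\sqrt\gamma$ cover $RX_\gamma$. Applying the contraction $W$ gives the assertion for $TX_\gamma$. ∎

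*Remark* 3.1. Exponential growth in $k$ is unavoidable. For $f(x)=-\|x\|^2$ with $n=k$ and $\lambda=e$, every $X_\gamma$ contains all $2^k$ vertices of the box.

The theorem fails if $T$ is replaced by the usual convexification along eigenvectors of $Q$.

*Example* 3.1. For small $\alpha>0$, consider, up to an additive constant,

$$
f(x)=(\alpha x_1+x_2-1)^2+1-x_2^2,\qquad Q=\begin{pmatrix}\alpha^2&\alpha\\\alpha&0\end{pmatrix}.
$$

Here $k=1$, the gap is zero, $\lambda=(0,1)^T$ is dual optimal, and $T=(0,1)$ is a $\lambda$-convexifier. For $\gamma=\alpha^2$, the set $X_\gamma$ contains the whole edge $x_2=1$, which $T$ maps to a single point.

The negative part of the spectral decomposition of $Q$ is $-\bar T^T\bar T$, where $\bar T=\sqrt{\alpha/2}\,((1,-1)+o(1))$ as $\alpha\downarrow0$. It maps the edge to an interval of length $(1+o(1))\sqrt{2\alpha}$. Covering that interval requires at least a constant times $\alpha^{-1/2}$ balls of radius $6\sqrt\gamma$.

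## 4. Computation of the improved bound.

In this section, we first describe a subdivision procedure and bound its size by Theorem 3.1. We then handle extremely small gaps and prove (1.1).

### 4.1. Subdivision.

Let $\lambda$ and $T$ be as in Theorem 3.1. For $t\in\mathbb R^k$, define

$$
\psi(t)=\min_{x\in X}\{f(x)+\|Tx-t\|^2\}, \tag{4.1}
$$

and let $x(t)$ be a minimizer. This is a convex quadratic program, because $Q+T^TT\succeq0$.

Let $h_0=1+\sum_{i,j}|T_{ij}|$, so that $TX\subseteq[-h_0,h_0]^k$. Put $h_j=2^{-j}h_0$ and $\beta_j=kh_j^2$. At level $j$, a point $t$ represents the cube $t+[-h_j,h_j]^k$, all of whose points are within distance $\sqrt{\beta_j}$ of $t$. Starting from $\mathcal G_0=\{0\}$, perform the following steps for $j=0,1,\dots$:

(i) Solve (4.1) for every $t\in\mathcal G_j$. Let $u_j$ be the least value found, and let $\hat x^j$ be the corresponding minimizer.

(ii) Retain $\mathcal K_j=\{t\in\mathcal G_j\mid\psi(t)\le u_j+\beta_j\}$.

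(iii) Set $\mathcal G_{j+1}=\{t+h_{j+1}s\mid t\in\mathcal K_j,\ s\in\{-1,1\}^k\}$.

LEMMA 4.1. *For every $j\ge0$,*

$$
u_j-\beta_j\le v(P)\le f(\hat x^j)\le u_j, \tag{4.2}
$$

$$
|\mathcal G_{j+1}|\le128^k\left(2+\frac{v(P)-d(\lambda)}{\beta_j}\right)^{k/2}. \tag{4.3}
$$

*Proof.* The last two inequalities in (4.2) are immediate. Let $x^*$ solve $(P)$, and suppose that the cube of some $t\in\mathcal G_j$ contains $Tx^*$. This holds for $j=0$. Then

$$
u_j\le\psi(t)\le v(P)+\beta_j\le u_j+\beta_j.
$$

This proves the first inequality in (4.2) and shows that $t\in\mathcal K_j$. Thus some cube at level $j+1$ contains $Tx^*$, and (4.2) follows by induction.

Put $\gamma=v(P)-d(\lambda)+2\beta_j$. For $t\in\mathcal K_j$, (4.2) gives

$$
f(x(t))+\|Tx(t)-t\|^2\le u_j+\beta_j\le d(\lambda)+\gamma.
$$

Since $f(x(t))\ge d(\lambda)$, we have $x(t)\in X_\gamma$ and $\|Tx(t)-t\|\le\sqrt\gamma$. Also $\beta_j\le\gamma/2$. By Theorem 3.1, all retained cubes lie in a union of at most $4^k$ balls of radius $(7+2^{-1/2})\sqrt\gamma$.

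The cubes have disjoint interiors and volume $(2h_j)^k$, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi\exp(1)/k)^{k/2}$. Comparing volumes gives

$$
|\mathcal K_j|\le\Big(2(7+2^{-1/2})\sqrt{2\pi\exp(1)}\Big)^k(\gamma/\beta_j)^{k/2}\le64^k(\gamma/\beta_j)^{k/2}.
$$

Finally, $|\mathcal G_{j+1}|=2^k|\mathcal K_j|$, which gives (4.3). ∎

### 4.2. Exact recovery.

The gap may be zero or smaller than the accuracy to which $(D_s)$ is solved. In that case we solve $(P)$ exactly, using a standard rationality argument (cf. [20]).

LEMMA 4.2. *For rational $Q$ and $c$, one can compute in polynomial time a rational $\eta\in(0,1]$ with the following property. From any rational $x\in X$ with $f(x)\le v(P)+2\eta$, an optimal solution can be computed in polynomial time.*

*Proof.* By scaling, assume that $Q$ and $c$ are integral. For $x\in X$, let $F=\{i\mid|x_i|<1\}$. Call $x$ *basic* if $F=\varnothing$, or if $Q_{FF}\succ0$ and $(Qx+c)_F=0$. By Cramer's rule, the coordinates of a basic point have a common denominator at most $\Omega=(1+\sum_{i,j}|Q_{ij}|)^n$. Hence distinct values of $f$ at basic points differ by at least $\Omega^{-4}$.

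Any $x\in X$ can be moved to a basic point without increasing $f$. If $F\ne\varnothing$ and $Q_{FF}\not\succ0$, Gaussian elimination gives an integral $w\ne0$, supported on $F$, with $w^TQw\le0$. Its size is polynomial in the size of $Q$. The function $f$ is concave on the segment $X\cap(x+\mathbb Rw)$, so we move to the better endpoint. This shrinks $F$.

After at most $n$ such moves, $F=\varnothing$ or $Q_{FF}\succ0$. In the latter case, minimize $f$ over $X$ with the coordinates outside $F$ fixed. This is a convex problem, and its solution is basic. Each move multiplies the common denominator of a rational $x$ by at most $\|w\|_\infty$, so the procedure takes polynomial time.

Starting from an optimal solution shows that $v(P)$ is attained at a basic point. Therefore $\eta=\Omega^{-4}/3$ has the required property. ∎

### 4.3. The approximation scheme.

THEOREM 4.1. *Let $Q$, $c$, and $\epsilon\in(0,1]$ be rational, and let $Q$ have $k$ negative eigenvalues. A deterministic algorithm computes rational $x\in X$ and $\nu$ satisfying* (1.1) *in time*

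$$
384^k\,\epsilon^{-k/2}\operatorname{poly}(\ell).
$$

*In particular, $\nu\ge v(D)+(1-\epsilon)\Delta$, and $x$ is optimal if $\Delta=0$.*

*Proof.* If $k=0$, the problem is convex and is solved exactly. Otherwise, take $\eta$ from Lemma 4.2 and $\lambda,\zeta,T$ from Lemma 2.2. The number $d(\lambda)$ is rational and is found by solving a linear system. Define

$$
\tilde f(x)=f(x)+\zeta\|Rx\|^2,
$$

with minimum $\tilde v$ over $X$ and dual function $\tilde d$. We have $\tilde f\ge f$ everywhere and $\tilde f\le f+\eta$ on $X$. Hence

$$
v(P)\le\tilde v\le v(P)+\eta,\qquad \tilde v-\tilde d(\lambda)\le\Delta+2\eta. \tag{4.4}
$$

Run the procedure of section 4.1 on $\tilde f$. Lemma 4.1 applies, because it only requires a convexifier with $k$ rows. Put $\nu_j=u_j-\beta_j-\eta$. By (4.2) and (4.4),

$$
\nu_j\le v(P)\le f(\hat x^j)\le u_j=\nu_j+\beta_j+\eta. \tag{4.5}
$$

Stop after step (i) at the first level where one of the following cases occurs.

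Case (a): $\beta_j+\eta\le\epsilon(\nu_j-d(\lambda)-\eta)$. Since $\nu_j\le v(P)$ and $d(\lambda)+\eta\ge v(D)$, the right-hand side is at most $\epsilon\Delta$. By (4.5), the pair $(\hat x^j,\nu_j)$ satisfies (1.1).

Case (b): $\beta_j\le\eta$. Then $f(\hat x^j)\le v(P)+2\eta$, and Lemma 4.2 gives an optimal solution $x$. Return it with $\nu=f(x)$.

It remains to count the subproblems. Suppose that neither case occurs at level $j$. Then $\eta<\beta_j$. Using (4.5) and $d(\lambda)\le v(D)$, we obtain

$$
2\beta_j>\epsilon(\nu_j-d(\lambda)-\eta)\ge\epsilon(\Delta-3\beta_j).
$$

Together with (4.4), this gives

$$
2+\frac{\tilde v-\tilde d(\lambda)}{\beta_j}\le7+\frac2\epsilon\le\frac9\epsilon.
$$

By (4.3), $|\mathcal G_{j+1}|\le384^k\epsilon^{-k/2}$. Case (b) occurs once $j\ge\log_4(kh_0^2/\eta)$, so there are only $\operatorname{poly}(\ell)$ levels. All cube centers, and thus all problems (4.1), have size $\operatorname{poly}(\ell)$. ∎

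*Remark* 4.1. Unless P = NP, the dependence on $1/\epsilon$ cannot be made polylogarithmic, even for $k=1$. Indeed, $\Delta\le2^{\operatorname{poly}(\ell)}$, so an exponentially small $\epsilon$ and Lemma 4.2 would solve $(P)$ exactly.

## 5. Consequences and limits.

In this section, we give two applications in which $Q$ may have many negative eigenvalues. We then show that Theorem 4.1 fails for the SDP-RLT relaxation.

### 5.1. Relative approximation.

Let $\phi(x)=x^THx+2h^Tx+h'$ be nonnegative on $\mathbb R^n$. For $\mu\ge0$, define

$$
g_\mu(x)=\phi(x)+\sum_i\mu_i(1-x_i^2),\qquad g^*_\mu=\min_Xg_\mu. \tag{5.1}
$$

COROLLARY 5.1. *Suppose that the data are rational and that $H-\operatorname{diag}(\mu)$ has $j$ negative eigenvalues. In time $384^j\epsilon^{-j/2}\operatorname{poly}(\ell)$, one can find $x\in X$ and $\nu$ with*

$$
(1-\epsilon)g_\mu^*\le\nu\le g^*_\mu\le g_\mu(x)\le(1+\epsilon)g^*_\mu.
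$$

*Proof.* The multiplier $\mu$ gives the dual bound $\inf\phi\ge0$. Hence the gap is at most $g^*_\mu$, and Theorem 4.1 applies. ∎

COROLLARY 5.2. *Suppose that $\phi$ is rational, $H_{ii}>0$ for all $i$, and $\sigma\in(0,1]$ is rational. Let $j$ be the number of eigenvalues of $(H_{il}/\sqrt{H_{ii}H_{ll}})_{i,l}$ smaller than $\sigma$. In time $384^j\epsilon^{-j/2}\operatorname{poly}(\ell)$, one can find $\bar x\in\{-1,1\}^n$ with*

$$
\phi(\bar x)\le\frac{1+\epsilon}{\sigma}\min_{x\in\{-1,1\}^n}\phi(x).
$$

*Proof.* Let $a_i=H_{ii}$. By congruence, $H-\sigma\operatorname{diag}(a)$ has $j$ negative eigenvalues. Apply Corollary 5.1 with $\mu=\sigma a$ to obtain $x$. The function $g_a$ is affine in each variable, so $x$ can be rounded coordinate by coordinate to a vertex $\bar x$ without increasing $g_a$. Then

$$
\phi(\bar x)=g_a(\bar x)\le g_a(x)\le g_{\sigma a}(x)/\sigma\le(1+\epsilon)g^*_{\sigma a}/\sigma,
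$$

and $g^*_{\sigma a}$ is at most the binary minimum of $\phi$. ∎

Corollary 5.2 covers Minimum Uncut, where $\phi(x)=\frac14\sum_{i<l}w_{il}(x_i+x_l)^2$ with $w\ge0$. The ratio is that of Guruswami and Sinop [10], whose framework also allows more labels and linear constraints. Their running time is $n^{O(j/\epsilon^2)}$. The faster implementation in [12] remains exponential in $1/\epsilon$, and the recent subspace enumeration algorithm of [1] has an additive error.

### 5.2. Comparison with the distance bound.

Assume that $\Delta>0$ and $0<r<n$. Following [22], let

$$
C=\{x\mid Q^*x+c=0\},\qquad J^*=\{i\mid\lambda^*_i>0\},
$$

$$
\Lambda(\theta)=\{x\in X\mid x_i^2\ge1-\theta\text{ for }i\in J^*\},\qquad \delta(\theta)=\operatorname{dist}(C,\Lambda(\theta)).
$$

The parameter $\theta^*\in(0,1)$ of [22, Theorem 3.1] satisfies

$$
\xi_{r+1}\delta^2(\theta^*)=\theta^*\min_{i\in J^*}\lambda_i^*. \tag{5.2}
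$$

*Example* 5.1. Let $f(x)=2x_1x_2+x_1+x_2-2\alpha x_3$ with $0<\alpha<1$. Then $k=1$ and $v(P)=-2-2\alpha$. The multiplier $\lambda^*=(1,1,\alpha)^T$ has $r=1$ and $d(\lambda^*)=-9/4-2\alpha$. It is optimal, since the primal SDP attains this value at

$$
x=(-\tfrac14,-\tfrac14,1)^T,\qquad Y=xx^T+\tfrac{15}{16}(1,-1,0)^T(1,-1,0).
$$

Thus $\Delta=1/4$, whereas the reduction (5.2) is less than $\alpha$.

For arbitrary $k$, a problem of the form (5.1) dominates (5.2).

PROPOSITION 5.1. *Let $x^0\in C$, $\phi(x)=(x-x^0)^TQ^*(x-x^0)$, and $\mu_i=\min\{\lambda_i^*,\xi_{r+1}\}$. Then $Q^*-\operatorname{diag}(\mu)$ has at most $r$ negative eigenvalues, and*

$$
\xi_{r+1}\delta^2(\theta^*)\le g^*_\mu\le\Delta.
$$

*Proof.* Write $\xi=\xi_{r+1}$. The eigenvalue count follows from $Q^*-\operatorname{diag}(\mu)\succeq Q^*-\xi I$. The upper bound follows from (2.1) and $\mu\le\lambda^*$.

Let $x\in X$, and let $z$ be its projection onto $C$, so that $\phi(x)\ge\xi\|x-z\|^2$. If $\lambda^*_i<\xi$, put $y_i=x_i$. Otherwise, let $y_i\in\{-1,1\}$ be nearest to $z_i$. In the latter case,

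$$
(x_i-z_i)^2+1-x_i^2=1+z_i^2-2x_iz_i\ge(y_i-z_i)^2.
$$

Consequently,

$$
g_\mu(x)\ge\xi\|y-z\|^2+\sum_i\lambda_i^*(1-y_i^2).
$$

If $y\in\Lambda(\theta^*)$, the first term is at least $\xi\delta^2(\theta^*)$. If not, the second term exceeds $\theta^*\min_{i\in J^*}\lambda_i^*$. Now use (5.2). ∎

When $\lambda^*$ and $\xi_{r+1}$ are given as rational numbers, Corollary 5.1 therefore yields at least $1-\epsilon$ times the reduction of [22] in time $384^r\epsilon^{-r/2}\operatorname{poly}(\ell)$. No enumeration of $O(n^r)$ cells is needed.

### 5.3. The SDP-RLT gap.

The SDP-RLT relaxation [2] minimizes $\operatorname{Tr}(QY)+2c^Tx$ subject to $Y\succeq xx^T$, $Y_{ii}\le1$, and

$$
1+sx_i+s'x_l+ss'Y_{il}\ge0,\qquad i<l,\quad s,s'\in\{-1,1\}.
$$

Denote its value by $v_R$. Shor's relaxation uses only products of opposite facets of the box, whereas these inequalities are products of adjacent facets. The reduction below uses a Klee–Minty cube, all of whose vertices are known to survive in a planar projection [8].

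THEOREM 5.1. *Consider rational instances of $(P)$ in which $k=1$ and $Q$ has a positive definite principal submatrix of order $n-1$. Unless* P = NP, *neither of the following can be done in polynomial time:*

(i) *computing $\nu\le v(P)$ with $v(P)-\nu\le\epsilon(v(P)-v_R)$ for some $\epsilon\in[0,1)$, even one that depends on the instance;*

(ii) *computing an optimal solution whenever $v_R=v(P)$.*

*Proof.* Take a 3-SAT formula with $N\ge2$ variables and $m$ clauses. We use variables $y_j,p_j,q_j$ for $1\le j\le N$ and $s_i$ for $1\le i\le m$, all in $[0,1]$, and put $y_0=0$. An affine change of variables and the removal of a constant bring the problem to the form $(P)$.

Give the $j$th Boolean variable the value $y_j$ and its negation the value $1-y_j$. Let $\chi_i(y)$ be the sum of the values of the three literals in clause $i$. Let $\rho$ be the vector of all the residuals

$$
\rho_j=p_j-y_j+\frac{y_{j-1}}{10},\qquad \rho_j'=q_j-1+y_j+\frac{y_{j-1}}{10},\qquad \rho_i''=\chi_i(y)-\frac9{10}-3s_i.
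$$

With $\omega_j=200^{j-1}$ and $\bar\omega=\sum_j\omega_j$, the objective is

$$
f=\sum_{j=1}^N\omega_jp_jq_j+6\bar\omega^2\|\rho\|^2.
$$

Its size is polynomial. In the relaxation, each linearized product $p_jq_j$ is nonnegative by an RLT inequality, and each linearized square is nonnegative by semidefiniteness. Thus $0\le v_R\le v(P)$.

We claim that $v(P)=0$ exactly when the formula is satisfiable. Given a satisfying assignment, set $y_j=1-y_{j-1}/10$ for true variables and $y_j=y_{j-1}/10$ for false ones. True literals then have value at least $0.9$. Solving $\rho=0$ gives $p_j,q_j,s_i\in[0,1]$ with $p_jq_j=0$, so $f=0$.

Conversely, $f=0$ forces each $y_j$ to equal $y_{j-1}/10\le0.1$ or $1-y_{j-1}/10\ge0.9$. Declare variable $j$ true in the second case. A violated clause would have $\chi_i(y)\le0.3$, contradicting $\rho_i''=0$. This proves the claim.

Next consider the quadratic part of $f$. For this purpose, drop the constants from the residuals and let the variables range over $\mathbb R$. Put

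$$
\bar p_j=y_j-\frac{y_{j-1}}{10},\qquad \bar q_j=-y_j-\frac{y_{j-1}}{10},
$$

so that $p_j=\bar p_j+\rho_j$ and $q_j=\bar q_j+\rho_j'$. Since $\bar p_j\bar q_j=y_{j-1}^2/100-y_j^2$,

$$
\sum_{j=1}^N\omega_j\bar p_j\bar q_j=\sum_{j<N}\omega_jy_j^2-\omega_Ny_N^2. \tag{5.3}
$$

Also $|\bar p_j|,|\bar q_j|\le2\|y\|$. When $y_N=0$, the quadratic part is therefore at least

$$
\|y\|^2-\bar\omega\big(4\|y\|\|\rho\|+\|\rho\|^2\big)+6\bar\omega^2\|\rho\|^2\ \ge\ \big(\|y\|-2\bar\omega\|\rho\|\big)^2+\bar\omega^2\|\rho\|^2.
$$

This is positive unless $\rho=0$ and $y=0$, in which case all variables vanish. So deleting the row and column of $y_N$ leaves a positive definite matrix. Taking $\rho=0$ and $y=(0,\dots,0,1)$ in (5.3) gives a negative direction. Hence $k=1$.

Finally, a number $\nu$ as in (i) satisfies $(1-\epsilon)v(P)\le\nu\le v(P)$. It is therefore positive exactly when the formula is unsatisfiable. For (ii), satisfiable formulas give $v_R=v(P)=0$, so it suffices to test whether the algorithm returns a feasible point with $f=0$ within its time bound. ∎

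The proof uses only $N$ RLT inequalities, on disjoint pairs of variables. It applies to every valid relaxation that contains these inequalities and $Y\succeq xx^T$.

## 6. Extension to linear equality constraints.

In this section, we consider

$$
(P_e)\qquad\min\{f(x)\mid x\in X,\ Ax=b\}.
$$

Let $k_e\le k$ be the number of negative eigenvalues of $Q$ restricted to $\mathcal N=\ker A$. Define

$$
d_e(\lambda)=\inf_{Ax=b}L(x,\lambda),\qquad v_e=\sup_{\lambda\ge0}d_e(\lambda).
$$

The bound $v_e$ is at least as strong as the dual bound in [22, section 6], where the equations are also dualized. A guarantee relative to $v_e$ therefore implies the same guarantee relative to that bound.

THEOREM 6.1. *Suppose that the data are rational and that $A\bar x=b$ for some $\bar x\in(-1,1)^n$. For rational $\epsilon\in(0,1]$, one can compute in time $384^{k_e}\epsilon^{-k_e/2}\operatorname{poly}(\ell)$ a feasible $x$ and a number $\nu\le v(P_e)$ with*

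$$
f(x)-\nu\le\epsilon\,(v(P_e)-v_e).
$$

*Proof.* Replace $X$, $k$, and $d$ by $X\cap\{x\mid Ax=b\}$, $k_e$, and $d_e$. In Definition 2.1, require $Q+T^TT$ to be positive semidefinite only on $\mathcal N$. We check each ingredient of Theorem 4.1.

*Covering and subdivision.* Let $x^0$ minimize $L(\cdot,\lambda)$ subject to $Ax=b$. Identity (2.1) holds whenever $Ax=b$. Inequality (3.3) holds for $w\in\mathcal N$, and it is used only for $w=x-x^0$. Hence Theorem 3.1 and Lemma 4.1 remain valid. Problem (4.1) is convex after the equations are eliminated.

*Multipliers.* The value $v_e$ is the supremum of $-\tau-e^T\lambda$ over $\lambda\ge0$ and $\tau$ such that

$$
x^TQ_\lambda x+2c^Tx+\tau\ge0\quad\text{whenever }Ax=b.
$$

After elimination of the equations, this is an SDP. Its feasible set contains that of $(D_s)$, and hence the ball used in Lemma 2.2. Linear programming gives a rational $\bar x$ as in the hypothesis. Evaluating the constraint at $\bar x$ gives

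$$
-\tau-e^T\lambda\le f(\bar x)-\sum_i\lambda_i(1-\bar x_i^2).
$$

So every feasible point with objective at least $-(n+1)\Gamma$ has norm at most $2^{\operatorname{poly}(\ell)}$. Thus $\lambda$ and $\zeta$ can be computed as before.

*Convexifier.* Let $\Pi_0$ be the orthogonal projector onto $R\mathcal N$, which is rational. The matrix $H=\Pi_0R^{-1}QR^{-1}\Pi_0$ has $k_e$ negative eigenvalues and satisfies $H\succeq-I$. The construction in Lemma 2.2 gives $H+W^TW\succeq-\zeta I$. Evaluating this form at $Rw$, for $w\in\mathcal N$, shows that $Q+\zeta R^2+T^TT$ is positive semidefinite on $\mathcal N$.

*Exact recovery.* In Lemma 4.2, replace $Q_{FF}$ by the restriction of $Q$ to $\{w\in\mathcal N\mid w_i=0\text{ for }i\notin F\}$, and choose the directions $w$ in this subspace. A basic point is now the unique minimizer of $f$ on the affine hull of its minimal face. It is determined by a linear optimality system formed from the data, so Cramer's rule gives a computable denominator bound $\Omega=2^{\operatorname{poly}(\ell)}$. The rest of the lemma is unchanged.

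The proof of Theorem 4.1 now applies. ∎

## 7. Conclusions.

For a fixed number of negative eigenvalues, all but an $\epsilon$ fraction of the duality gap of a box constrained quadratic program can be removed in time polynomial in the input length and $1/\epsilon$. The reason is geometric. After scaling by the dual multipliers, every near-optimal point is close both to a $k$-dimensional affine subspace and to a vertex of a box, and such points form at most $4^k$ clusters. For the SDP-RLT relaxation, the corresponding task is NP-hard already when $k=1$.

The constant 384 comes from a volume estimate and has not been optimized, and we have not tested the procedure numerically. It would be interesting to determine the best constants in Theorem 3.1, and to find other families of valid inequalities for which the gap can still be closed.

## REFERENCES

[1] P. Anderson, S. B. Hopkins, A. Rajaraman, and D. Steurer, *Faster MAX-CUT on bounded threshold rank graphs*, arXiv:2511.11499, 2025.

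[2] K. M. Anstreicher, *Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming*, J. Global Optim., 43 (2009), pp. 471–484.

[3] W. Ben-Ameur and J. Neto, *Spectral bounds for the maximum cut problem*, Networks, 52 (2008), pp. 8–13.

[4] A. Billionnet and S. Elloumi, *Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem*, Math. Program., 109 (2007), pp. 55–68.

[5] Y. Chen and Y. Xia, *Standard quadratic programming is NP-hard with one negative direction*, arXiv:2612.16731, 2026.

[6] A. Del Pia, *Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming*, arXiv:2607.29386, 2026.

[7] K. Du and R. B. Kearfott, *The cluster problem in multivariate global optimization*, J. Global Optim., 5 (1994), pp. 253–265.

[8] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, *Large shadows from sparse inequalities*, arXiv:1308.2495, 2013.

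[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[10] V. Guruswami and A. K. Sinop, *Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives*, in Proc. FOCS, 2011; arXiv:1104.4746.

[11] V. Guruswami and A. K. Sinop, *Optimal column-based low-rank matrix reconstruction*, in Proc. SODA, 2012; arXiv:1104.1732.

[12] V. Guruswami and A. K. Sinop, *Faster SDP hierarchy solvers for local rounding algorithms*, in Proc. FOCS, 2012.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20 (1980), pp. 223–228.

[14] H. Luo, X. Bai, G. Lim, and J. Peng, *New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation*, Math. Program. Comput., 11 (2019), pp. 119–171.

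[15] U. Malik, I. M. Jaimoukha, G. D. Halikias, and S. K. Gungah, *On the gap between the quadratic integer programming problem and its semidefinite relaxation*, Math. Program., 107 (2006), pp. 505–515.

[16] R. Munos, *Optimistic optimization of a deterministic function without the knowledge of its smoothness*, in Advances in Neural Information Processing Systems 24, 2011.

[17] Y. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998), pp. 141–160.

[18] P. M. Pardalos and S. A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, J. Global Optim., 1 (1991), pp. 15–22.

[19] X. L. Sun, C. L. Liu, D. Li, and J. J. Gao, *On duality gap in binary quadratic programming*, J. Global Optim., 53 (2012), pp. 255–269.

[20] S. A. Vavasis, *Quadratic programming is in NP*, Inform. Process. Lett., 36 (1990), pp. 73–77.

[21] S. A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Math. Program., 57 (1992), pp. 279–311.

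[22] Y. Xia, X. Sun, D. Li, and X. Zheng, *On the reduction of duality gap in box constrained nonconvex quadratic program*, SIAM J. Optim., 21 (2011), pp. 706–729.

[23] Y. Ye, *Approximating quadratic programming with bound and quadratic constraints*, Math. Program., 84 (1999), pp. 219–226.

[24] X. J. Zheng, X. L. Sun, D. Li, and Y. Xia, *Duality gap estimation of linear equality constrained binary quadratic programming*, Math. Oper. Res., 35 (2010), pp. 864–880.
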